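# The Price of Heavy Tails for ERM and Generalized Bayes: A Characterization for Every Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, class by class, how much heavy-tailed noise slows down empirical risk minimization (ERM) in regression with bounded predictions. The answer is a new combinatorial parameter, the *constellation number*, which extends the star number of active learning. It bounds the worst-case excess risk of ERM from below. Added to the classical rate for bounded noise, it bounds that risk from above, up to logarithmic factors that do not depend on the class. The lower bound also holds for generalized Bayes and two-part MDL with any prior and any data-dependent learning rate, and for their online-to-batch versions. As a consequence, we settle a question of Grünwald and Mehta. For classes with sup-norm covering numbers $O(\epsilon^{-d})$ and targets with $s$ moments, the worst-case rate of these estimators is $\tilde\Theta(n^{-1+d/(s(d+1))})$. This lies strictly between the previously known upper bounds and the minimax rate.

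**Keywords:** fast rates, heavy tails, lower bounds, generalized Bayes, star number.

## 1 Introduction

For bounded losses, a Bernstein condition gives ERM the rate $\tilde O(1/n)$ on parametric classes. For heavy-tailed losses, this is known to fail on some classes and to remain true on others. Existing theory offers sufficient conditions and counterexamples, but it does not tell us the rate of a given class. We provide such a description. It bears on three lines of work.

**1. Fast rates for unbounded losses.** Grünwald and Mehta (2020), GM from now on, bound the excess risk of general estimators under their pseudoprobability convexity (PPC) and witness conditions. Their Example 11 concerns squared loss, a class with polynomial sup-norm covering numbers, and a target with a bounded conditional second moment and $s\ge2$ unconditional moments. They obtain $\tilde O(n^{-s/(s+2)})$ for ERM, while the SeqRand algorithm of Audibert (2009) achieves $\tilde O(1/n)$. They ask whether the true rate of ERM is the former, the latter, or something in between, and they single this out as a major goal. We show that it is in between, and that its exponent depends on the dimension of the class.

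**2. Least squares with heavy-tailed noise.** Han and Wellner (2018, 2019) and Kuchibhotla and Patra (2022) bound the error of least squares in terms of entropy and local envelopes. Their lower bounds show that *some* class with the given entropy or envelope is hard. Ours applies to *each* class and is matched by an upper bound for that class.

**3. Generalized Bayes.** One might hope that a good prior or a small learning rate protects against outliers. We show that neither removes the price that ERM pays, even if an oracle who knows the distribution chooses the learning rate.

### 1.1 Overview and Main Ideas

Section 2 fixes the setting and Section 7 discusses related work. The longer proofs are in the appendices.

**Section 3: Constellations.** A star with $M$ rays is a set of $M$ points, any one of which the class can raise by $h$ while leaving the others nearly unchanged. A constellation consists of $k$ stars on which the class can do this simultaneously. The constellation number $\Psi_n$ is, roughly, the largest size $kM$ of a constellation with $M\le |h|(n/k)^{1/s}$.

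**Section 4: The lower bound.** Every estimator that prefers smaller empirical loss, other things being equal, has worst-case excess risk at least $c\Psi_n/n$. A symmetry between the true function and the function favored by the outliers makes the prior irrelevant.

**Section 5: The upper bound.** Constellations are the only obstruction. With $\Phi_n/n$ the classical entropy bound for bounded noise,
$$
c\,\frac{\Psi_n}{n}\ \le\ \text{worst-case excess risk of ERM}\ \le\ C\log^9 n\cdot\frac{\Phi_n+\Psi_n}{n}. \tag{1}
$$
The main step extracts a constellation from any class that can overfit a small, data-dependent subset of the outliers.

**Section 6: Rates.** For covering numbers $O(\epsilon^{-d})$, the exponents $\rho$ in the rate $\tilde O(n^{-\rho})$ compare as follows.

| | exponent | $d=1,\ s=4$ |
|---|---|---|
| upper bound of GM | $s/(s+2)$ | $2/3$ |
| upper bound of Kuchibhotla and Patra (well-specified) | $1-1/s$ | $3/4$ |
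| **exact value for ERM, generalized Bayes and MDL** | $1-\frac{d}{s(d+1)}$ | $7/8$ |
| SeqRand | $1$ | $1$ |

**The resulting picture.** Two separate quantities govern ERM. Entropy measures the cost of many small errors, and constellations measure the cost of a few large ones.

**What is left out.** We do not optimize constants or logarithms. The worst-case distribution may depend on $n$. We also do not revisit whether $\Phi_n/n$ itself is attained for a given class, a question that already arises for bounded noise.

## 2 Setting, Notation, Standing Assumptions

Let $\mathcal F$ be a class of measurable functions $\mathcal X\to[-1,1]$, and let $\ell_f(x,y)=(y-f(x))^2$. The data $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. from $P$, and $n\ge3$. For $s\ge2$, let $\mathcal P_s$ be the set of $P$ such that
$$
\mathbf E[Y^2\mid X]\le4\ \text{ a.s.},\qquad \mathbf E|Y|^s\le2^s,
$$
and some $f^*\in\mathcal F$ minimizes the risk over the convex hull of $\mathcal F$. GM call the last property *convex luckiness*. It holds whenever $P$ is *well-specified*, meaning that $\mathbf E[Y\mid X=\cdot\,]\in\mathcal F$. Up to normalization, these are the distributional assumptions of their Example 11.

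Write $L_f=\ell_f-\ell_{f^*}$ and $R(f)=\mathbf E L_f$, and let $\|\cdot\|$ be the $L_2(P)$ norm. Differentiating the risk along the segment from $f^*$ to $f$ gives
$$
\|f-f^*\|^2\le R(f). \tag{2}
$$
The Bernstein condition $\mathbf EL_f^2\le36R(f)$ follows.

**Algorithms.** After $t$ observations, an algorithm outputs a distribution $\Pi_t$ on $\mathcal F$. Its excess risk is $\mathcal R(\Pi_n,P)=\mathbf E\,\mathbf E_{f\sim\Pi_n}R(f)$. Its *online-to-batch version* is $\bar\Pi_n=\frac1n\sum_{t=1}^n\Pi_t$. With $S_t(f)=\sum_{i\le t}\ell_f(Z_i)$ and a prior $\Pi_0$:

- ERM minimizes $S_t$.
- Generalized Bayes has $d\Pi_t/d\Pi_0\propto e^{-\eta S_t}$.
- Two-part MDL minimizes $S_t(f)-\eta^{-1}\log\Pi_0(\{f\})$.

**Assumptions on the class.** For measurability, we assume that $\mathcal F$ has a countable subset whose pointwise sequential limits include all of $\mathcal F$. For the lower bounds only, we assume that all $f\in\mathcal F$ agree at some *null point* $x_\varnothing$. Such a point can always be adjoined to $\mathcal X$.

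**The classical rate.** Let $H(\epsilon)$ be the supremum of the log covering numbers $\log\mathcal N(\mathcal F,L_2(Q),\epsilon)$ over probability measures $Q$ on at most $n$ points. Put
$$
\Phi_n=1+\inf_{\delta\ge1/n}\Big\{n\delta^2+H(\delta)+\sqrt n\int_{1/n}^{\delta}\sqrt{H(\epsilon)}\,d\epsilon\Big\}.
$$
Then $\Phi_n/n$ is the usual chaining bound for bounded noise; see, for example, Liang et al. (2015). For parametric classes $\Phi_n=O(\log n)$. If $H(\epsilon)=O(\epsilon^{-\alpha})$ with $\alpha<2$, then $\Phi_n/n=O(n^{-2/(2+\alpha)})$.

The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Constellations

### 3.1 Definitions

Consider an array of points $x_{ab}\in\mathcal X$, not necessarily distinct, indexed by *sites* $(a,b)\in[k]\times[M]$. We identify a function with its array of values, and write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of arrays. A *transversal* $\beta\in[M]^k$ selects one site in each row, and $\mathbf 1_\beta$ is its indicator array. Fix $\theta=1/200$ and $C_0=10^8$.

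**Definition 1 (Constellation).** Let $0<|h|\le2$ and $f_0\in\mathcal F$. A transversal $\beta$ is *realized* if some $f_\beta\in\mathcal F$ satisfies
$$
|f_\beta-f_0-h\mathbf 1_\beta|\le\theta|h|\sqrt k.
$$
The array is an *$(h,k,M)$-constellation* if, for some $f_0$, at least $(M/2)^k$ transversals are realized.

**Definition 2 (Constellation number).** A constellation is *admissible* if
$$
C_0\log n\le M\le|h|\,(n/k)^{1/s}. \tag{3}
$$
The number $\Psi_n=\Psi_{n,s}(\mathcal F)$ is the largest value of $kM$ over admissible constellations, and is $0$ if there is none.

Condition (3) implies $k\le n$ and $kM^2\le4n$, hence $kM\le n$. For $k=1$, Definition 1 is a variant of the star number of Hanneke and Yang (2015) and of its real-valued version by Foster et al. (2020).

To see where (3) comes from, note that $s$ moments permit $k$ outliers of size $T=(n/k)^{1/s}$. Moving the prediction by $h$ towards one outlier lowers the cumulative loss by about $|h|T$. At a site of probability $q$, the same move costs about $nqh^2$ on the other observations. The variance bound lets this site receive an outlier with probability about $nq/T^2$. When cost and gain balance, it therefore takes about $|h|T$ sites to catch one outlier.

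### 3.2 Basic Properties

Realized transversals may be exponentially rare, but a typical transversal overlaps substantially with one of them.

**Lemma 3.** *In a constellation, let $\omega$ be a uniform transversal, and let $\gamma(\omega)$ be a realized transversal closest to it in Hamming distance. Then $\mathbf E\langle\mathbf 1_\omega,\mathbf 1_{\gamma(\omega)}\rangle\ge0.41k$.*

*Proof.* Let $D$ be this distance. McDiarmid's inequality gives $2^{-k}\le\Pr(D=0)\le\exp(-2(\mathbf ED)^2/k)$. Hence $\mathbf ED\le k\sqrt{(\log2)/2}<0.59k$. ∎

The following bounds, proved in Appendix A, suffice to compute $\Psi_n$ in our examples.

**Proposition 4.** *Every admissible $(h,k,M)$-constellation satisfies:*

*(a) $M\le3\,\mathcal N(\mathcal F,\|\cdot\|_\infty,|h|/4)$.*

*(b) $k\le H(n^{-1/2})$.*

*(c) $kM\le11p$, if all realized $\mathbf 1_\beta$ lie within distance $\sqrt k/10$ of one $p$-dimensional linear space.*

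## 4 The Lower Bound

The lower bound uses only one property of the estimators.

**Definition 5 (Loss-monotone algorithm).** An algorithm is *loss-monotone* if there is a score $\pi(A)\in[-\infty,\infty]$ on measurable sets $A\subseteq\mathcal F$, not depending on $P$, the data or $t$, such that for all $t\le n$,
$$
\pi(A')\ge\pi(A)\quad\text{and}\quad\sup_{A'}S_t<\inf_AS_t\qquad\Longrightarrow\qquad\Pi_t(A)\le\tfrac12 .
$$

For ERM with any tie-breaking rule, take $\pi\equiv0$. For generalized Bayes, take $\pi=\Pi_0$: the two sets are disjoint and $\Pi_t(A)\le\Pi_t(A')$. For a minimizer of $S_t+\mathrm{pen}/\eta$ with $\mathrm{pen}\ge0$, such as two-part MDL, take $\pi(A)=-\inf_A\mathrm{pen}$. In these examples the prior or penalty may depend on $\mathcal F$, $n$ and $s$. The learning rate may also depend on $t$, on the data and on $P$.

**Theorem 6 (Lower bound).** *For every class with a null point and every loss-monotone algorithm, there is a well-specified $P\in\mathcal P_s$ with*
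$$
\mathcal R(\Pi_n,P)\ge c\,\Psi_n/n .
$$
*The same holds with $\bar\Pi_n$ in place of $\Pi_n$.*

In the proof (Appendix B), the outliers point to a realized transversal $\gamma$, and we draw the true transversal $\beta$ from the same law as $\gamma$. With constant probability, every function near $f_\gamma$ fits the data better than every function near $f_\beta$. By symmetry, the score favors the truth at most half of the time.

## 5 The Upper Bound

### 5.1 Main Result

**Theorem 7 (Upper bound).** *For every class, every $P\in\mathcal P_s$ and every algorithm,*
$$
\mathcal R(\Pi_n,P)\le2\,\mathbf E\,\mathbf E_{f\sim\Pi_n}\Big[\frac1n\sum_{i=1}^nL_f(Z_i)\Big]+C\log^9n\cdot\frac{\Phi_n+\Psi_n}{n}.
$$

For ERM the first term is nonpositive, so Theorems 6 and 7 give (1). We restate this as a characterization.

**Corollary 8.** *For every class with a null point on which ERM is defined,*
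$$
\sup_{P\in\mathcal P_s}\mathcal R(\mathrm{ERM},P)+\frac{\Phi_n}n\qquad\text{and}\qquad\frac{\Psi_n+\Phi_n}n
$$
*agree up to a factor $C\log^9n$.*

Up to logarithms, ERM thus keeps its classical guarantee if and only if $\Psi_n\lesssim\Phi_n$. Otherwise its rate is $\Psi_n/n$.

### 5.2 Extracting a Constellation

When ERM fails, it fits some $k$ outliers. These may be a tiny, carefully selected fraction of all outliers, and the sets that can be fitted need not have any product structure. The next lemma produces such a structure, and so plays a role similar to that of the Sauer–Shelah lemma. Call a measurable family of finite tuples *hereditary* if it is closed under permuting and deleting entries. Put $k_0=10^6\log^2n$.

**Lemma 9.** *Let $\mathcal A$ be hereditary and let $k\ge k_0$. Suppose that, with probability at least $n^{-3}$, some $k$ of the $n$ observations form a tuple in $\mathcal A$. Let $j=\lfloor k/k_0\rfloor$. Then there is a probability measure $\nu$, concentrated on $\{z:(z)\in\mathcal A\}$, such that*
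$$
\frac{d\nu}{dP}\le2100\,\frac nk\qquad\text{and}\qquad\nu^{\otimes j}(\mathcal A)\ge(3/4)^j .
$$

The bound $(3/4)^j$ does not depend on $n/k$. Sampling from $\nu$ then gives an array.

**Lemma 10.** *Let $\mathcal G\subseteq\mathcal F-f_0$ be countable, and let $\nu$ be a probability measure with $\int g^2d\nu\le\theta^2h^2/(8M)$ for all $g\in\mathcal G$. Suppose that, with $\nu^{\otimes j}$-probability at least $(3/4)^j$, some $g\in\mathcal G$ has $g(x_a)/h\in[1,1+\theta/2]$ at all $j$ sampled points. Then an $(h,j,M)$-constellation exists.*

*Proof.* Draw a $j\times M$ array i.i.d. from $\nu$ and fix a transversal. With probability at least $(3/4)^j$ there is a function $g$ as in the statement for its $j$ points. Take the first such $g$ in an enumeration of $\mathcal G$. Its squared error on the transversal is at most $j\theta^2h^2/4$.

The remaining points are independent of $g$. By Markov's inequality, the sum of $g^2$ over them is at most $j\theta^2h^2/2$ with conditional probability at least $3/4$. The expected fraction of realized transversals is therefore at least $(3/4)^{j+1}\ge2^{-j}$, and some array attains this fraction. ∎

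Lemma 9 and Theorem 7 are proved in Appendix C.

## 6 Rates for Specific Classes

### 6.1 Polynomial Covering Numbers

We can now answer GM's question.

**Corollary 11.** *Fix $d>0$, $A\ge2$ and $s\ge2$, and let $\rho=1-\frac{d}{s(d+1)}$.*

*(i) Suppose $\mathcal N(\mathcal F,\|\cdot\|_\infty,\epsilon)\le A\epsilon^{-d}$ for $0<\epsilon\le1$. Then ERM has excess risk $\tilde O(n^{-\rho})$, uniformly over $\mathcal P_s$. So do generalized Bayes and two-part MDL with $\eta=1$ and the uniform prior on a minimal $1/n$-net.*

*(ii) The class $\{0\}\cup\{i^{-1/d}\mathbf 1_{\{i\}}:i\ge1\}$ on $\{0,1,2,\dots\}$ satisfies this covering bound. On this class, every loss-monotone algorithm and its online-to-batch version have worst-case excess risk $\Omega(n^{-\rho})$.*

*Proof.* (i) We have $\Phi_n=O(\log n)$. An admissible constellation has $|h|\ge Mn^{-1/s}$. Proposition 4 then gives $M^{d+1}\le3A4^dn^{d/s}$ and $k=O(\log n)$. Hence $\Psi_n=\tilde O(n^{1-\rho})$, and Theorem 7 covers ERM.

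For the other two estimators, let $f^\circ$ be a net point within $1/n$ of $f^*$. Then $\mathbf E_{f\sim\Pi_n}S_n(f)\le S_n(f^\circ)+\log(An^d)$ and $nR(f^\circ)\le6$. The first term in Theorem 7 is therefore $O(\log n/n)$.

(ii) The covering number is at most $1+\epsilon^{-d}$, and $0$ is a null point. Let $m=\lfloor n^{1-\rho}\rfloor$ and $h=m^{-1/d}/(1+\theta)$. The functions with $m\le i\le(1+\theta)^dm$ have heights in $[h,(1+\theta)h]$. They give an $(h,1,M)$-constellation with $M\asymp m$ and $M\le m/2\le hn^{1/s}$. This is admissible for large $n$, so Theorem 6 applies. ∎

A *convex* class satisfying the covering bound has affine dimension at most $d$, since a nondegenerate $p$-simplex has covering numbers of order $\epsilon^{-p}$. For such a class, Proposition 4(c) gives $\Psi_n\le11d$, and ERM has the fast rate. Convexity and convex luckiness thus lead to different rates.

### 6.2 Two Further Examples

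In the next two examples many outliers act together. When the constellation we describe has $M<C_0\log n$, the stated rate is $\tilde\Theta(r/n)$, and the lower bound is the classical one from Assouad's lemma.

**Example 1 (Best subset selection).** Let $\mathcal X$ be the unit $\ell_1$-ball of $\mathbb R^p$, with $p$ at most polynomial in $n$. Let $\mathcal F$ consist of the linear functions with at most $r\le\min\{p,n\}$ nonzero coefficients, each in $[-1,1]$. Both $\Phi_n$ and $H(n^{-1/2})$ are $\tilde O(r)$.

Arranging basis vectors in $r$ rows gives a $(1,r,M)$-constellation with $M=\lfloor\min\{p/r,(n/r)^{1/s}\}\rfloor$. Conversely, (3) and Proposition 4(b),(c) give $\Psi_n=\tilde O(\min\{p,r^{1-1/s}n^{1/s}\})$. The worst-case rate of ERM is therefore
$$
\tilde\Theta\big(\min\{p/n,\ (r/n)^{1-1/s}\}\big).
$$
No sparsity prior improves on this rate. Single stars would give a lower bound of order at most $n^{-1+1/s}$. □

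**Example 2 (Free-knot splines).** Let $\mathcal F$ be the 1-Lipschitz piecewise linear functions on $[0,1]$ with $f(0)=0$ and at most $3r$ knots, where $r\le n^{1/3}$. Again $\Phi_n$ and $H(n^{-1/2})$ are $\tilde O(r)$. The peaks of $rM$ disjoint tents of height $h=1/(2rM)$ form an $(h,r,M)$-constellation. We take the largest $M$ with $2rM^2\le(n/r)^{1/s}$.

Conversely, given an admissible constellation, cut $[0,1]$ into $\lceil8/|h|\rceil$ equal intervals. For a realized $\beta$, take the intervals containing a site where $(f_\beta-f_0)/h>3/4$. This ratio exceeds $1/2$ throughout those intervals, so the indicator of their union is within $4\theta\sqrt k$ of $\mathbf 1_\beta$. Proposition 4(c) gives $kM\le C/|h|$. Together with (3), this yields $(kM)^2\le Ck^{1-1/s}n^{1/s}$, and $k=\tilde O(r)$ by Proposition 4(b). The worst-case rate of ERM is therefore
$$
\tilde\Theta\Big(\frac{r+\sqrt{r^{1-1/s}n^{1/s}}}{n}\Big).
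$$
With three knots and two moments, this is $n^{-3/4}$. □

## 7 Discussion & Open Questions

**Easiness conditions.** GM ask whether their bounds extend to a condition implied by either Bernstein or PPC. For bounds of their form, valid for general estimators, this is impossible. Take $s=2$, and let $\mathcal F$ consist of $0$ and the indicators of $\lfloor\sqrt n\rfloor$ points. The Bernstein condition holds with exponent 1, and hence so does the witness condition (GM, Proposition 18). Moreover $\log|\mathcal F|\le\log n$. Yet Theorem 6 forces the slow rate $n^{-1/2}$ on every loss-monotone algorithm.

**Why SeqRand is faster.** GM suggest two explanations: its second-order correction and its online-to-batch step. Theorem 6 shows that the online-to-batch step alone does not suffice. For minimax rates under heavy-tailed noise, where the estimator is unrestricted, see also Li and Neykov (2026).

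**Entropy and envelopes.** Han and Wellner (2019) showed that entropy alone cannot guarantee least squares a squared error below roughly $n^{-1+1/s}$. Their mechanism, a narrow bump chasing one large error, underlies the case $k=1$ of Theorem 6. Han and Wellner (2018) and Kuchibhotla and Patra (2022) identified small local envelopes as the reason some classes do better. Those envelopes are closely related to the disagreement coefficient, which Hanneke and Yang (2015) and Foster et al. (2020) bound by star numbers. Lemma 10 with $j=1$ is a bound of that kind. What we add is the treatment of many simultaneous outliers, the converse for each class, and its validity for all priors and learning rates.

**Techniques.** Offset complexities come from Liang et al. (2015). Lemma 9 combines the pinning argument of Montanari (2008) and Raghavendra and Tan (2012) with the sample-compression union bound of Littlestone and Warmuth (1986).

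**Future work.** The factor $\log^9n$ is unlikely to be sharp. It would also be useful to have a characterization for a fixed design distribution. Finally, Theorem 6 concerns draws from the posterior, and we do not know whether it extends to posterior means for every class.

## Appendix A. Proof of Proposition 4

Replacing $\mathcal F$ by $-\mathcal F$ if necessary, assume $h>0$. Write $g_\beta=f_\beta-f_0$.

**(a)** Cover $\mathcal F-f_0$ by $N$ sup-norm balls of radius $h/4$. For each ball containing some $g_\beta$, take the set of sites where its center exceeds $h/2$. This set can differ from $\beta$ only at sites where $g_\beta$ and $h\mathbf 1_\beta$ differ by at least $h/4$. There are at most $16\theta^2k=k/2500$ such sites.

The union $D$ of these sets thus has at most $1.001kN$ sites, and it misses at most $k/2500$ sites of any realized transversal. By Lemma 3, it contains on average at least $0.4k$ sites of a uniform transversal. This average equals $\#D/M$, so $N\ge M/3$.

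**(b)** Let $Q$ be uniform on the $kM\le n$ sites. By (3), $\epsilon:=h/(20\sqrt M)\ge n^{-1/2}$. If $g_\beta$ and $g_\gamma$ lie in one $L_2(Q)$-ball of radius $\epsilon$, then $|\mathbf 1_\beta-\mathbf 1_\gamma|\le0.11\sqrt k$, so $\beta$ and $\gamma$ differ in at most $k/100$ rows. Each ball therefore accounts for at most $2^kM^{k/100}$ realized transversals. At least $(M^{0.99}/4)^k\ge e^k$ balls are needed.

**(c)** Let $\mathsf P$ be the orthogonal projection onto the linear space. For realized $\gamma$,
$$
\langle\mathbf 1_\omega,\mathbf 1_\gamma\rangle\le\sqrt k\,|\mathsf P\mathbf 1_\omega|+k/10 .
$$
Lemma 3 gives $\mathbf E|\mathsf P\mathbf 1_\omega|\ge0.31\sqrt k$. The covariance of $\mathbf 1_\omega$ is at most $I/M$, and its mean has squared norm $k/M$. Hence $0.096k\le(p+k)/M$, which implies $kM\le11p$. ∎

## Appendix B. Proof of Theorem 6

Here and in Appendix C we use the following form of the Chernoff bound: a binomial variable with mean at most $\mu$ is at least $x\ge\mu$ with probability at most $(e\mu/x)^x$.

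Fix an admissible $(h,k,M)$-constellation. By symmetry we may assume $h>0$.

**The distributions.** Put
$$
T=\frac{M}{2000h},\qquad q=\frac{T^2}{nM}.
$$
By (3), $1\le T\le(n/k)^{1/s}$ and $kMq=kT^2/n\le1$.

Each observation selects site $(a,b)$ with probability $q$, in which case $X=x_{ab}$. With the remaining probability, $X=x_\varnothing$. At a site, the noise $\xi$ equals $T$ or $-T$ with probability $1/(2T^2)$ each, and we then speak of a positive or negative *outlier*. In all other cases $\xi=0$. For a realized $\beta$, let $P_\beta$ be the law of $(X,f_\beta(X)+\xi)$.

The noise is conditionally symmetric, $\mathbf E[\xi^2\mid X]\le1$, and $\mathbf E|\xi|^s=kT^s/n\le1$. So $P_\beta\in\mathcal P_s$ is well-specified, with $R(f)=q|f-f_\beta|^2$. The law of the sites and the noise does not depend on $\beta$, and we generate them first.

Define $A_\beta=\{f\in\mathcal F:|f-f_0-h\mathbf 1_\beta|\le2\theta h\sqrt k\}$. Under $P_\beta$,
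$$
f\notin A_\beta\quad\Longrightarrow\quad R(f)\ge q\theta^2h^2k=\Big(\frac{\theta}{2000}\Big)^2\frac{kM}n. \tag{4}
$$

**The transversal favored by the outliers.** Let $W_t$ be the array that counts positive minus negative outliers among the first $t$ observations. The signs are independent and symmetric, so $\mathbf E|W_t|^2=kt/n$. Put $n_0=\lceil n/2\rceil$ and $W=W_{n_0}$.

Let $I$ be the set of rows that receive a positive outlier by time $n_0$. Each observation is a positive outlier in a given row with probability $1/(2n)$, so $\Pr(a\in I)\ge1-e^{-1/4}$. For $a\in I$, let $\omega_a$ be the column of the first such outlier. For $a\notin I$, choose $\omega_a$ uniformly and independently.

Given the rows and noise values of all observations, their columns are i.i.d. uniform. Hence $\omega$ is uniform, and it is independent of $I$ and of the positions of the negative outliers. With $\gamma=\gamma(\omega)$, Lemma 3 gives
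$$
\mathbf E\langle W,\mathbf 1_\gamma\rangle\ge(1-e^{-1/4})\,0.41k-\frac k{2M}\ge0.08k .
$$
Put $\Delta=\langle W,\mathbf 1_\gamma\rangle-\sqrt k\,|W|/50$ and $G=\{\Delta\ge0.03k\}$. Then $\mathbf E\Delta\ge0.06k$ and $\Delta\le\sqrt k\,|W|$. By Cauchy–Schwarz,
$$
0.03k\le\mathbf E[\Delta\mathbf 1_G]\le k\sqrt{\Pr(G)},
$$
so $\Pr(G)\ge9\cdot10^{-4}$.

**The true transversal.** Draw $\beta$, independently of everything so far, from the conditional law of $\gamma$ given $G$. Given $G$, the transversals $\beta$ and $\gamma$ are i.i.d. Thus $\pi(A_\gamma)\ge\pi(A_\beta)$ with conditional probability at least $1/2$.

Fix $t\in[n_0,n]$. The increment $W_t-W$ is independent of $(W,\gamma,\beta)$, and $\mathbf E|W_t-W|^2\le k/2$. So, with probability at least $2\cdot10^{-4}$,
$$
G\text{ holds},\qquad\pi(A_\gamma)\ge\pi(A_\beta),\qquad|W_t-W|\le\sqrt k. \tag{5}
$$
We now discard two unlikely events.

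1. The number of outliers on $\beta$, plus the number of outliers on $\gamma$ after time $n_0$, exceeds $0.005k$. This sum has mean at most $2k/M$, so the event has probability at most $400/M$.
2. Some site is selected at least $x=T/(300h)$ times. Each count has mean $nq=T/(2000h)$, and $x\ge M/(2.4\cdot10^6)$. The event has probability at most $kM(0.15e)^x\le n2^{-x}$.

Since $M\ge10^8\log n$, these probabilities sum to less than $10^{-4}$. So with probability at least $10^{-4}$, (5) holds and neither event occurs. In that case,
$$
\langle W_t,\mathbf 1_\gamma-\mathbf 1_\beta\rangle-\frac{\sqrt k\,|W_t|}{50}\ge(0.03-0.02-0.005)k=0.005k. \tag{6}
$$

**Comparing losses.** Let $N_{ab}$ count the selections of site $(a,b)$ up to time $t$. Then
$$
S_t(f)=\sum_{i\le t}\xi_i^2+\sum_{a,b}N_{ab}\,(f-f_\beta)^2(x_{ab})-2T\langle W_t,f-f_\beta\rangle .
$$
Take $f\in A_\gamma$ and $f'\in A_\beta$. We have $|f-f_\beta|^2\le(\sqrt2+3\theta)^2h^2k\le2.1h^2k$. Also, $f-f'$ is within $4\theta h\sqrt k=h\sqrt k/50$ of $h(\mathbf 1_\gamma-\mathbf 1_\beta)$. By (6),
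$$
S_t(f)-S_t(f')\le\frac{T}{300h}\cdot2.1h^2k-0.01\,Thk=-0.003\,Thk .
$$
Loss-monotonicity now gives $\Pi_t(A_\beta)\le1/2$. By (4),
$$
\mathbf E_\beta\,\mathcal R(\Pi_t,P_\beta)\ge c\,kM/n\qquad\text{for every }t\in[n_0,n].
$$
Taking $t=n$ proves the first claim. The law of $\beta$ does not depend on $t$, so averaging over $t$ proves the second. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 9

Condition on the event in the statement. Choose the first set of $k$ indices whose observations form a tuple in $\mathcal A$, and list those observations in uniformly random order as $U_1,\dots,U_k$. This sequence is exchangeable, and its density relative to $P^{\otimes k}$ is at most $n^3\binom nk\le n^{2k}$.

**Pinning.** Let $\nu_t$ be the conditional law of $U_{t+1}$ given $U^t=(U_1,\dots,U_t)$, and let $d_t=\mathbf E\,\mathrm{KL}(\nu_t\|P)$. The chain rule gives $\sum_{t<k}d_t\le2k\log n$. By exchangeability, $\nu_t=\mathbf E[\nu_{t+1}\mid U^t]$, so convexity makes $d_t$ nondecreasing. Hence $0\le d_t\le4\log n$ for $t\le k/2$.

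Let $r=\lceil400\log n\rceil$. The choice of $k_0$ ensures $(2jr+3)\log n\le k/400$. By the pigeonhole principle, some $t\in\{0,2j,\dots,2j(r-1)\}$ has $d_{t+2j}-d_t\le0.01$. Fix this $t$.

Let $Q$ be the conditional law of $(U_{t+1},\dots,U_{t+2j})$ given $U^t$. Almost surely $Q(\mathcal A)=1$, and all marginals of $Q$ equal $\nu_t$. Therefore
$$
\mathbf E\,\mathrm{KL}(Q\|\nu_t^{\otimes2j})=\mathbf E\,\mathrm{KL}(Q\|P^{\otimes2j})-2jd_t=\sum_{i=0}^{2j-1}(d_{t+i}-d_t)\le0.02j. \tag{7}
$$

**The high-density part is small.** For a value $u$ of $U^t$, let
$$
D(u)=\{z:(d\nu_t/dP)(z)>2000n/k\},
$$
with $D(u)=\varnothing$ where $\nu_t$ is undefined. By Markov's inequality, $P(D(u))\le k/(2000n)$ for every $u$.

Return for a moment to the unconditioned sample, and fix an ordered list $I$ of $t$ distinct indices. Given $Z_I$, the number of other observations in $D(Z_I)$ is binomial with mean at most $k/2000$. It reaches $k/200$ with probability at most $(e/10)^{k/200}\le e^{-k/200}$.

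Take a union bound over $I$ and restore the conditioning. Except with probability $n^{t+3}e^{-k/200}\le1/400$, fewer than $k/200$ of $U_{t+1},\dots,U_k$ lie in $D=D(U^t)$. Each of these variables has conditional law $\nu_t$, so
$$
\mathbf E\,\nu_t(D)\le\frac{k/200}{k-t}+\frac1{400}\le0.01. \tag{8}
$$

**Conclusion.** By (7), (8) and Markov's inequality, there is a value of $U^t$ for which
$$
Q(\mathcal A)=1,\qquad\mathrm{KL}(Q\|\nu_t^{\otimes2j})\le0.06j,\qquad\nu_t(D)\le0.03 .
$$
The first two properties imply $\nu_t^{\otimes2j}(\mathcal A)\ge e^{-0.06j}\ge0.94^j$. Let $\nu=\nu_t(\,\cdot\mid D^c)$. This measure has the required support and density.

Among $2j$ independent draws from $\nu_t$, at least $j$ fall in $D$ with probability at most $4^j\,0.03^j=0.12^j$. Otherwise, the first $j$ draws outside $D$ are i.i.d. from $\nu$, and they form a tuple in $\mathcal A$ whenever all $2j$ draws do. Hence
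$$
\nu^{\otimes j}(\mathcal A)\ge0.94^j-0.12^j\ge(3/4)^j. \qquad∎
$$

### C.2 Proof of Theorem 7

Put $w=(1+|Y|)/3$, so that $\mathbf E[w^2\mid X]\le1$ and $\mathbf Ew^s\le1$. For $T>0$ and any function $g$ of $X$,
$$
P(w>T)\le T^{-s},\qquad\mathbf E[g^2\mathbf 1_{\{w>T\}}]\le\|g\|^2/T^2. \tag{9}
$$
All suprema below are over $g\in\mathcal F-f^*$. In Step 1 they are unchanged if we pass to a countable dense subclass containing $f^*$, so we assume that $\mathcal F$ is countable. Write $y_i=w_ig(X_i)$, and let $\varepsilon_i$ be independent Rademacher signs.

We use symmetrization and contraction in the following form; for contraction in the presence of an offset, see Meir and Zhang (2003). If $\phi(z,\cdot)$ is $\lambda w(z)$-Lipschitz and $A(g)$ is deterministic, then
$$
\mathbf E\sup_g\Big\{\sum_i\big[\phi(Z_i,g(X_i))-\mathbf E\phi(Z,g(X))\big]-A(g)\Big\}\le\mathbf E\sup_g\Big\{2\lambda\sum_i\varepsilon_iy_i-A(g)\Big\}. \tag{10}
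$$

**Step 1: Reduction to an offset process.** The loss is $6w$-Lipschitz in the prediction. Apply (10) with $\phi=-2L_f$ and $A=nR(f)$, and then use (2):
$$
\mathbf E\sup_f\Big\{nR(f)-2\sum_iL_f(Z_i)\Big\}\le\mathfrak M:=\mathbf E\sup_g\Big\{24\sum_i\varepsilon_iy_i-n\|g\|^2\Big\}<\infty .
$$
It suffices to prove $\mathfrak M\le C\log^9n\,(\Phi_n+\Psi_n)$.

Let $B=C_1\log^3n$, where the large absolute constant $C_1$ is fixed in Step 5. Let $\bar y_i$ be $y_i$ clipped to $[-B,B]$. Then $\mathfrak M\le\mathfrak M_1+\mathfrak M_2+\mathfrak M_3$, where
$$
\begin{aligned}
\mathfrak M_1&=\mathbf E\sup_g\Big\{24\sum_i\varepsilon_i\bar y_i-\frac1B\sum_i\bar y_i^2\Big\},\\
\mathfrak M_2&=\mathbf E\sup_g\Big\{\frac1B\sum_i\bar y_i^2-\frac n2\|g\|^2\Big\},\\
\mathfrak M_3&=\mathbf E\sup_g\Big\{24\sum_i|y_i|\mathbf 1_{\{|y_i|>B\}}-\frac n2\|g\|^2\Big\}.
\end{aligned}
$$

**Step 2: The clipped terms.** The function $\bar y^2/B$ is $2w$-Lipschitz in $g(X)$ and has mean at most $\|g\|^2/4$. By (10),
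$$
\mathfrak M_2\le\mathbf E\sup_g\Big\{4\sum_i\varepsilon_iy_i-\frac n4\|g\|^2\Big\}\le\mathfrak M/6 .
$$

For $\mathfrak M_1$, condition on the sample. Put $V=\sum_iw_i^2$, and let $Q$ give weight $w_i^2/V$ to $X_i$. The map $g\mapsto\bar y(g)\in\mathbb R^n$ is $\sqrt V$-Lipschitz on $L_2(Q)$. Fix $\delta\ge1/n$, and let $g'$ be the point nearest to $g$ in a minimal $\delta$-net. Then $|\bar y(g)|^2\ge|\bar y(g')|^2/2-\delta^2V$. The sub-Gaussian moment bound for Rademacher sums gives
$$
\mathbf E_\varepsilon\max_{g'}\Big\{24\langle\varepsilon,\bar y(g')\rangle-\frac{|\bar y(g')|^2}{2B}\Big\}\le576\,B\,H(\delta).
$$
Dudley's chaining, stopped at scale of order $1/n$, gives
$$
\mathbf E_\varepsilon\sup_g\langle\varepsilon,\bar y(g)-\bar y(g')\rangle\le C\sqrt V\Big(n^{-1/2}+\int_{1/n}^\delta\sqrt{H(\epsilon)}\,d\epsilon\Big).
$$
Since $\mathbf EV\le n$, optimizing over $\delta$ yields $\mathfrak M_1\le CB\Phi_n$.

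**Step 3: Sorting the large terms into cells.** Observations with $w_i>n$ contribute at most $48n\,\mathbf E[w\mathbf 1_{\{w>n\}}]\le48$ to $\mathfrak M_3$. Every other term with $|y_i|>B$ has $1<w_i\le n$ and $1/n<|g(X_i)|\le2$. It therefore belongs to a *cell*
$$
w_i\in(T,2T],\qquad g(X_i)/h\in[1,1+\theta/2], \tag{11}
$$
where $T\in[1,n]$ is a power of 2, and $h=\pm(1+\theta/2)^l/n$ for an integer $l\ge0$ with $|h|\le2$. There are at most $J=C\log^2n$ cells.

In a cell, $|y_i|\le3u$ with $u=|h|T$. So only cells with $u\ge B/3$ matter. With $\kappa=144J$,
$$
\mathfrak M_3\le48+72\sum_{\text{cells with }u\ge B/3}\mathbf E\,\Xi,\qquad\Xi=\sup_g\big\{uK(g)-n\|g\|^2/\kappa\big\},
$$
where $K(g)$ counts the observations that satisfy (11).

Fix one such cell. For $k\ge1$, let $\mathcal G_k=\{g:n\|g\|^2\le\kappa uk\}$. Let $\mathcal A_k$ be the family of tuples whose entries all satisfy (11) for one common $g\in\mathcal G_k$. This family is hereditary. Let $\Omega_k$ be the event that some $k$ observations form a tuple in $\mathcal A_k$.

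If $g$ gives a positive value in the definition of $\Xi$, then $g\in\mathcal G_{K(g)}$ and $\Omega_{K(g)}$ holds. Hence
$$
\Xi\le u\,\max\big(\{0\}\cup\{k:\Omega_k\text{ holds}\}\big). \tag{12}
$$

**Step 4: Few outliers.** Let $E=\{z:(z)\in\mathcal A_{k_0}\}$ and $p=P(E)$. By (9), $p\le T^{-s}$. For $k\le k_0$, the event $\Omega_k$ requires an observation in $E$. These values of $k$ thus contribute at most $uk_0\min\{1,np\}$ to the expectation of (12).

Suppose $p>0$, and let $\nu=P(\cdot\mid E)$. By (9), every $g\in\mathcal G_{k_0}$ satisfies
$$
\int g^2d\nu\le\frac{\kappa uk_0}{T^2np}=h^2\,\frac{\kappa k_0}{u\,np}.
$$
Put $M=\lfloor\theta^2u\min\{1,np\}/(8\kappa k_0)\rfloor$. If $M\ge1$, Lemma 10 with $j=1$ gives an $(h,1,M)$-constellation. Moreover,
$$
M\le|h|\min\{T,nT^{1-s}\}\le|h|n^{1/s}.
$$
So either $M<C_0\log n$, or the constellation is admissible and $M\le\Psi_n$. In both cases,
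$$
uk_0\min\{1,np\}\le C\kappa k_0^2(\Psi_n+\log n).
$$

**Step 5: Many outliers.** Since $u\le2n$, the values $k>k_0$ with $\Pr(\Omega_k)<n^{-3}$ contribute at most $2$ in total.

Now let $k>k_0$ satisfy $\Pr(\Omega_k)\ge n^{-3}$. Lemma 9 provides $j\in[k/(2k_0),k]$ and a measure $\nu$ concentrated on $\{w>T\}$. By (9), every $g\in\mathcal G_k$ satisfies
$$
\int g^2d\nu\le2100\,\frac nk\cdot\frac{\|g\|^2}{T^2}\le2100\,\kappa\,\frac{h^2}u .
$$
Lemma 10 gives an $(h,j,M)$-constellation with $M=\lfloor\theta^2u/(16800\kappa)\rfloor$.

We check that it is admissible. Since $u\ge B/3$ and $\kappa\le C\log^2n$, a large enough $C_1$ ensures $M\ge C_0\log n$. For the other inequality in (3), the event $\Omega_k$ requires $k$ observations with $w>T$, so
$$
2^{-k}\le n^{-3}\le\Pr(\Omega_k)\le(enT^{-s}/k)^k .
$$
Thus $T\le(2en/k)^{1/s}\le3(n/j)^{1/s}$, and $M\le u/3\le|h|(n/j)^{1/s}$.

It follows that $jM\le\Psi_n$, and hence $uk\le C\kappa k_0\Psi_n$ for every such $k$.

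**Step 6: Conclusion.** By (12) and Steps 4 and 5, each cell has $\mathbf E\,\Xi\le C\log^6n\,(\Psi_n+\log n)$. Summing over the cells and adding the bounds from Step 2 gives
$$
\mathfrak M\le C\log^3n\;\Phi_n+\mathfrak M/6+C\log^8n\,(\Psi_n+\log n).
$$
Since $\mathfrak M$ is finite and $\Phi_n\ge1$, the theorem follows. ∎
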